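# Convergence of Subdifferentials versus Convergence of Slopes without Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pérez-Aros, Thibault and Zagrodny proved that the graphical convergence of convex subdifferentials is equivalent to the epi-convergence of slopes, provided the Banach space is separable, a compactness type assumption holds, and the limit function is bounded below. We show that all three hypotheses can be dropped if the slopes are measured in every equivalent norm. On any Banach space, graphical convergence is equivalent to the epi-convergence of the slopes for all equivalent norms together with a support condition. This condition is void when the limit has dense domain. The only excluded limits are the nonconstant affine functions on closed affine subspaces, for which the statement is false. For continuous nonaffine limits, norms arbitrarily close to the given one suffice. If the dual is separable and the limit is Fréchet differentiable and bounded below, two suitable norms suffice, while one never does in infinite dimension. Finally, for one norm and a limit bounded below, we extend the original theorem to every Banach space under a weaker compactness condition, which is also necessary.

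*Keywords:* Convex function, slope, epi-convergence, convergence of subdifferentials, renorming, subgradients of least norm.

*2020 Mathematics Subject Classification:* Primary 49J52; secondary 46B03, 47H05, 49J45.

## 1. Introduction

The slope of a convex function at a point is the least norm of its subgradients there. It determines, up to a constant, a lower semicontinuous (lsc) proper convex function that is bounded below [10, 17]. In view of Attouch's theorem [1] and its nonreflexive version [2], one may ask whether the convergence of subdifferentials can be read from that of slopes. Daniilidis, Salas and Tapia-García [6] proved that it can in Euclidean spaces, for limits bounded below. Pérez-Aros, Thibault and Zagrodny gave counterexamples in $\ell_2$ and then established the following result [12, Theorem 7.7]. If the Banach space is separable, the limit is bounded below and a compactness type assumption (CTA) holds, then the Painlevé-Kuratowski convergence of the subdifferentials, their bounded mixed convergence and the epi-convergence of the slopes are equivalent. Their paper [11] treats Asplund spaces, again under compactness, and shows that convergence for one norm then carries over to all equivalent norms. Muratori and Savaré [9] avoid compactness in their study of slopes and metric gradient flows, but they assume from the start that the functions epi-converge.

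Our main result, Theorem 7.3, needs no compactness, no separability and no lower bound. It says that the subdifferentials converge if and only if the slopes epi-converge for every equivalent norm and a support assumption (SA) holds. The assumption (SA) is automatic when the limit has dense domain. The theorem excludes only the nonconstant affine functions on closed affine subspaces, and it is false for each of them.

We then ask how many norms are needed. For a continuous nonaffine limit, it is enough to use norms within a factor $1+\eta$ of the given one, for any fixed $\eta>0$ (Theorem 7.4). If the space is separable and its dual norm has the $w^*$-Kadec-Klee property, a single additional norm serves all Fréchet differentiable limits that are bounded below (Theorem 7.5). For this class of limits, the least number of norms needed on an infinite-dimensional separable space is two if the dual is separable, and is uncountable otherwise (Corollary 7.6). With only one norm, an additional condition is thus unavoidable. For limits bounded below, Theorem 7.1 gives an exact one in every Banach space, and it contains [12, Theorem 7.7].

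The idea of varying the norm comes from Beer [3], who proved that slice convergence of convex sets amounts to Wijsman convergence for every equivalent norm. See also Borwein and Vanderwerff [4] for the role of dual Kadec-Klee norms. These results do not apply here, since the convergence of slopes for a given norm need not even give the epi-convergence of the functions to the expected limit (Example 6.4). Our way of testing membership in a limit graph refines the perfect square argument of [12, Section 7]. Lemma 3.3 and Proposition 3.4 play the part of Brezis's Hilbert space theorem that the minimal section of a maximal monotone operator is principal [5].

Section 2 fixes the notation and states the results we borrow. Section 3 concerns the graph of a single subdifferential. Section 4 introduces limits along ultrafilters, and Section 5 extracts subgradients of these limits from renormed slopes. Counterexamples are collected in Section 6, and the theorems are proved in Section 7.

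## 2. Notions and preliminary results

Throughout, $E\ne\{0\}$ is a real Banach space, $\|\cdot\|$ denotes both its norm and the dual norm, and $\Gamma_0(E)$ is the set of lsc proper convex functions on $E$. The functions $f$ and $f_k$, $k\in\mathbb N$, belong to $\Gamma_0(E)$, and
$$G:=\operatorname{gph}\partial f,\qquad G_k:=\operatorname{gph}\partial f_k .$$
The indicator function of a set $C$ is $\iota_C$. For $z=(x,x^*)\in E\times E^*$ put
$$\|z\|^2:=\|x\|^2+\|x^*\|^2,\qquad c(z):=\langle x^*,x\rangle,\qquad r(z):=\|z\|^2+2c(z)\ge0 .$$
The quadratic form $c$ satisfies
$$|c(z+z')-c(z)|\le\|z\|\,\|z'\|+\tfrac12\|z'\|^2. \tag{1}$$

### 2.1. Convergence of subdifferentials

We write $\partial f_k\xrightarrow{P.K.}\partial f$ if $\operatorname{Ls}G_k\subset G\subset\operatorname{Li}G_k$, where the Painlevé-Kuratowski upper and lower limits are taken in norm. The *bounded mixed convergence* $\partial f_k\xrightarrow{b\mu}\partial f$ of [12, Definition 4.7 and Lemma 4.5] consists of two requirements:

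- every point of $G$ is the norm $\times$ weak* limit of a sequence $(x_k,x_k^*)\in G_k$;
- $(x,x^*)\in G$ whenever $(x_k,x_k^*)\in G_{j(k)}$ with $j$ increasing, $x_k\to x$, and $\{x_k^*\}$ is bounded with weak* cluster point $x^*$.

### 2.2. Epi-convergence of slopes

Let $N$ be an equivalent norm on $E$, with dual norm $N_*$. The corresponding *slope* is
$$s_f^N(x):=\inf\{N_*(x^*)\mid x^*\in\partial f(x)\}.$$
The infimum is attained when it is finite. We write $s_f$ when $N=\|\cdot\|$. We say that *the slopes converge for $N$* if $s^N_{f_k}$ epi-converges to $s^N_f$, that is, if for every $x\in E$:

**(L)** for each real $\alpha<s_f^N(x)$ there is a neighborhood of $x$ on which $s_{f_k}^N>\alpha$ for all large $k$;

**(U)** $\limsup_k s_{f_k}^N(x_k)\le s_f^N(x)$ for some sequence $x_k\to x$.

In this case every $x\in\operatorname{Dom}\partial f$ has an *$N$-recovery sequence*: a sequence $(x_k,x_k^*)\in G_k$ with $x_k\to x$ and $N_*(x_k^*)\to s_f^N(x)$.

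### 2.3. Results taken from the literature

We use Ekeland's principle and the standard calculus of convex subdifferentials [13]. By the Brøndsted-Rockafellar theorem, if $x^*$ is an $\varepsilon$-subgradient of $f$ at $x$ and $\lambda>0$, then some $(y,y^*)\in G$ satisfies $\|y-x\|\le\lambda$ and $\|y^*-x^*\|\le\varepsilon/\lambda$. In particular, $\operatorname{Dom}\partial f$ is dense in $\operatorname{dom}f$. By Rockafellar's theorems [14, 15], $\partial f$ is maximal monotone and determines $f$ up to a constant, and every nonempty cyclically monotone set is contained in $\operatorname{gph}\partial g$ for some $g\in\Gamma_0(E)$.

**Proposition 2.1** ([16]; [12, Proposition 4.11]). *For every $z\in E\times E^*$ one has $\inf_{w\in G}r(w-z)=0$.*

**Proposition 2.2** ([12, Lemma 4.15 and Theorem 7.6(a)]). *If $G\subset\operatorname{Li}G_k$, then $\partial f_k\xrightarrow{P.K.}\partial f$, $\partial f_k\xrightarrow{b\mu}\partial f$, and the slopes converge for every equivalent norm.*

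**Theorem 2.3** ([17]; [12, Theorem 2.6]). *If $f,g\in\Gamma_0(E)$, $f$ is bounded below and $s_f=s_g$, then $g$ equals $f$ plus a constant.*

### 2.4. Compactness and support assumptions

The compactness type assumption of [12] reads as follows.

**(CTA)** If $z\in E\times E^*$, $j$ is increasing, and $w_k=(b_k,b_k^*)\in G_{j(k)}$ is a bounded sequence with $r(w_k-z)\to0$, then $\{b_k\}$ has a norm convergent subsequence.

Our *approximate compactness assumption* asks for only one sequence and allows an error.

**(ACA)** For all $z\in E\times E^*$ and $\varepsilon>0$ there is a bounded sequence $w_k=(b_k,b_k^*)\in G_k$ such that $\{b_k\}$ is relatively norm compact and $\limsup_k r(w_k-z)\le\varepsilon$.

The *support assumption* involves no compactness. Recall that $x^*$ is *normal* to $\operatorname{dom}f$ at $x$ if $\langle x^*,y-x\rangle\le0$ for all $y\in\operatorname{dom}f$.

**(SA)** If $x\in\operatorname{Dom}\partial f$, $x^*$ is normal to $\operatorname{dom}f$ at $x$, and $\{b_k\}$ is bounded with $\limsup_k s_{f_k}(b_k)<+\infty$, then $\limsup_k\langle x^*,b_k-x\rangle\le0$.

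**Remark 2.4.** Condition (SA) holds for every sequence $\{f_k\}$ if $\operatorname{dom}f$ is dense in $E$, or if $\operatorname{Dom}\partial f\subset\operatorname{int}\operatorname{dom}f$, since the only normal is then $0$. It also holds if $\operatorname{dom}f_k\subset\operatorname{cl}\operatorname{dom}f$ for all large $k$.

**Definition 2.5.** The function $f$ is *exceptional* if it is the sum of a constant and $p+\iota_V$, where $V$ is a closed affine subspace and $p\in E^*$ is not constant on $V$.

A function that is bounded below is never exceptional.

## 3. More on the graph of a subdifferential

**Lemma 3.1.** *Let $z_0,z_1\in G$, $t\in[0,1]$, $z_t:=(1-t)z_0+tz_1$ and $\varepsilon>0$. There is $w\in G$ such that*
$$\|w-z_t\|^2+2(1-t)c(w-z_0)+2t\,c(w-z_1)\le2t(1-t)c(z_1-z_0)+\varepsilon .$$
*In particular, $d(z_t,G)^2\le\frac12c(z_1-z_0)$.*

*Proof.* Since $c$ is quadratic, the left-hand side equals $r(w-z_t)+2t(1-t)c(z_1-z_0)$. Apply Proposition 2.1. The last assertion follows because $c(w-z_i)\ge0$. ∎

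In Hilbert spaces the next fact follows from Minty's parametrization. We include a proof for Banach spaces, with no claim of novelty.

**Lemma 3.2.** *The set $G$ is connected in the norm topology.*

*Proof.* Let $G=F\cup F'$ with $F,F'$ closed and nonempty. Choose $u_0\in F$, $v_0\in F'$ and $\gamma>c(u_0-v_0)$, and put $\gamma_n:=(3/4)^n\gamma$. Suppose that $u_n\in F$ and $v_n\in F'$ satisfy $c(u_n-v_n)\le\gamma_n$. Lemma 3.1 gives $w\in G$ with
$$\|w-\tfrac12(u_n+v_n)\|^2+c(w-u_n)+c(w-v_n)\le\gamma_{n+1},$$
and all three terms are nonnegative. Let $(u_{n+1},v_{n+1})$ be $(w,v_n)$ if $w\in F$, and $(u_n,w)$ otherwise. Then $c(u_{n+1}-v_{n+1})\le\gamma_{n+1}$.

With $d_n:=\|u_n-v_n\|$, each of $d_{n+1}$, $\|u_{n+1}-u_n\|$ and $\|v_{n+1}-v_n\|$ is at most $d_n/2+\sqrt{\gamma_{n+1}}$. Hence $\sum d_n<+\infty$, and the two sequences converge to a common point of $F\cap F'$. ∎

We call $p\in\partial f(x)$ *radially minimal* if $p=0$ or $tp\notin\partial f(x)$ for all $t\in[0,1)$. Every $a\in\partial f(x)$ has a radially minimal multiple $ta$ with $t\in[0,1]$.

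**Lemma 3.3.** *Let $(x,a)\in G$, where $a$ is not normal to $\operatorname{dom}f$ at $x$, and let $\varepsilon>0$. There are $(y,q)\in G$, with $q$ radially minimal, and $\tau\ge1$ such that $\|y-x\|\le\varepsilon$ and $\|q-\tau a\|\le\varepsilon$.*

*Proof.* We may suppose $x=0$ and $f(0)=0$, so that $f-a\ge0$. Choose $v\in\operatorname{dom}f$ with $\langle a,v\rangle>0$. With $\delta:=\varepsilon/2$ and $\theta\in(0,1)$, put
$$H:=\{y\mid\langle a,y\rangle\ge\theta\langle a,v\rangle\},\qquad\Psi:=f-a+\delta\|\cdot\|+\iota_H .$$
By convexity, $\Psi(\theta v)\le\theta\big(f(v)-\langle a,v\rangle+\delta\|v\|\big)$. We fix $\theta$ so small that this is at most $\delta\varepsilon$. Ekeland's principle gives a point $y$ that satisfies $\Psi(y)\le\delta\varepsilon$ and minimizes $\Psi+\delta\|\cdot-y\|$. Thus $y\in H$ and $\|y\|\le\varepsilon$.

Since $v\in\operatorname{dom}f\cap\operatorname{int}H$, the sum rule gives
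$$b:=(1+\mu)a-\delta(j+e)\in\partial f(y),\qquad\text{with }\mu\ge0,\quad j\in\partial\|\cdot\|(y),\quad\|e\|\le1 .$$
Note that $\langle j+e,y\rangle\ge0$. Let $q=tb$ be radially minimal, $t\in[0,1]$, and set $\tau:=t(1+\mu)$. Then $\|q-\tau a\|\le\varepsilon$. By monotonicity,
$$0<\langle a,y\rangle\le\langle q,y\rangle\le\tau\langle a,y\rangle,$$
so $\tau\ge1$. ∎

For continuous functions, subgradients of almost least norm already generate the subdifferential, even when tested against the bidual.

**Proposition 3.4.** *Let $f$ be real-valued and continuous, and let $(x,a)\in G$, $v^{**}\in E^{**}$ and $\varepsilon\in(0,1)$. There is $(y,q)\in G$ with*
$$\|y-x\|\le\varepsilon,\qquad\|q\|\le s_f(y)+\varepsilon,\qquad\langle v^{**},q\rangle\ge\langle v^{**},a\rangle-\varepsilon .$$

*Proof.* The set $P:=\partial f(x)$ is convex and weak* compact. Let $L\ge1$ bound the norms of its elements. Put $\kappa:=\varepsilon/(4L^2)$, and choose $\delta\in(0,1)$ with
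$$(1+\|v^{**}\|)\sqrt\delta\le\varepsilon/2,\qquad\delta+2L\sqrt\delta<1 .$$
Set $\Phi(b):=\langle v^{**},b\rangle+\kappa\|b\|^2$ and pick $a_0\in P$ with $\Phi(a_0)>\sup_P\Phi-\kappa\delta\varepsilon^2/4$. Then $\langle v^{**},a_0\rangle\ge\langle v^{**},a\rangle-\varepsilon/2$. Let
$$Q:=\{b\in P\mid\|b\|\le\|a_0\|-\varepsilon/2\}.$$
If $Q=\emptyset$, the pair $(x,a_0)$ has the required properties. Suppose $Q\neq\emptyset$.

We claim that $a_0\notin(1-\delta)P+\delta Q$. Otherwise $a_0=(1-\delta)a_1+\delta a_2$ with $a_1\in P$ and $a_2\in Q$. The numbers $\alpha_i:=\|a_i\|$ satisfy $(1-\delta)\alpha_1+\delta\alpha_2\ge\alpha_0$. Expanding the squares around $\alpha_0$ gives
$$(1-\delta)\alpha_1^2+\delta\alpha_2^2\ge\alpha_0^2+\delta(\alpha_2-\alpha_0)^2\ge\alpha_0^2+\delta\varepsilon^2/4 .$$
Hence $(1-\delta)\Phi(a_1)+\delta\Phi(a_2)>\sup_P\Phi$, which is impossible.

The set $(1-\delta)P+\delta Q$ is convex and weak* compact. So there is $e\in E$ with $\langle a_0,e\rangle>(1-\delta)\sigma_P(e)+\delta\sigma_Q(e)$, where $\sigma$ denotes the support function. As $\langle a_0,e\rangle\le\sigma_P(e)$, we have $\sigma_P(e)>\sigma_Q(e)$. After rescaling $e$,
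$$\sigma_P(e)-\sigma_Q(e)=1,\qquad\langle a_0,e\rangle>\sigma_P(e)-\delta=f'(x;e)-\delta. \tag{2}$$
For small $t>0$ it follows that $f(x+te)\le f(x)+t\langle a_0,e\rangle+t\delta$. Thus $a_0$ is a $t\delta$-subgradient of $f$ at $x+te$. The Brøndsted-Rockafellar theorem provides $(y_t,q_t)\in G$ with
$$\|y_t-x-te\|\le t\sqrt\delta,\qquad\|q_t-a_0\|\le\sqrt\delta .$$

Suppose that, along a sequence $t\downarrow0$, there are $b_t\in\partial f(y_t)$ with $\|b_t\|\le\|a_0\|-\varepsilon/2$. The inequality $\langle b_t-a_0,y_t-x\rangle\ge0$ gives $\langle b_t,e\rangle\ge\langle a_0,e\rangle-2L\sqrt\delta$. Any weak* cluster point of $\{b_t\}$ lies in $Q$, so $\sigma_Q(e)\ge\langle a_0,e\rangle-2L\sqrt\delta$. With (2) this gives $1<\delta+2L\sqrt\delta$, a contradiction.

Therefore $s_f(y_t)>\|a_0\|-\varepsilon/2$ for all small $t$, and $(y_t,q_t)$ has the required properties when $t$ is small enough. ∎

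## 4. Limits of subdifferentials along ultrafilters

In Sections 4 and 5 we assume that there is a bounded sequence $z_k\in G_k$. This holds under (ACA), under either convergence of Section 2.1, and whenever the slopes converge for some norm.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and put
$$D(z):=\lim_{\mathcal U}d(z,G_k),\qquad A:=\{z\in E\times E^*\mid D(z)=0\}.$$
The function $D$ is finite and $1$-Lipschitz. For each $z$ there is a bounded sequence $z_k\in G_k$ with $\lim_{\mathcal U}\|z_k-z\|=D(z)$. Let $B$ be the set of norm $\times$ weak* limits along $\mathcal U$ of bounded sequences $(x_k,x_k^*)\in G_k$. We identify $A$ and $B$ with set-valued operators.

**Lemma 4.1.** *The following hold.*

(a) *$A$ is closed and has convex values, $A\subset B$, and $B$ is cyclically monotone.*

(b) *A point that belongs to $A$ for every choice of $\mathcal U$ belongs to $\operatorname{Li}G_k$.*

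(c) *For every $z$ there is a bounded sequence $w_k\in G_k$ with $r(w_k-z)\to0$.*

(d) *If the slopes converge for $N$, then $s_f^N(x)\le N_*(x^*)$ for all $(x,x^*)\in A$.*

(e) *If $(x,p),(y,q)\in G$ and $(x,-p),(y,-q)\in A$, then $f(y)-f(x)=\langle p,y-x\rangle$.*

*Proof.* (a) Let $z_0,z_1\in A$ have the same first component, and let $z_{i,k}\in G_k$ tend to $z_i$ along $\mathcal U$. Then $\lim_{\mathcal U}c(z_{1,k}-z_{0,k})=0$. Lemma 3.1, applied to $f_k$, shows that $D=0$ on the segment $[z_0,z_1]$. Cyclic monotonicity passes to bounded norm $\times$ weak* limits. The other assertions are clear.

(b) A real sequence that tends to $0$ along every free ultrafilter tends to $0$.

(c) By Proposition 2.1, choose $w_k\in G_k$ with $r(w_k-z)\le1/k$. Let $z_k\in G_k$ be bounded. From $c(w_k-z_k)\ge0$ and (1) we get $c(w_k-z)\ge-C(1+\|w_k-z\|)$, with $C$ independent of $k$. Thus $\|w_k-z\|^2\le1+2C(1+\|w_k-z\|)$, and $\{w_k\}$ is bounded.

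(d) This follows from (L).

(e) The monotonicity of $G$ and of $A$ gives $\langle q-p,y-x\rangle=0$. Hence $\langle p,y-x\rangle\le f(y)-f(x)\le\langle q,y-x\rangle=\langle p,y-x\rangle$. ∎

The next lemma replaces compactness by a single linear test in the bidual.

**Lemma 4.2.** *Let $z=(x,a)\in E\times E^*$. Let $w_k=(b_k,b_k^*)$ be as in Lemma 4.1(c), and let $b^{**}$ be the weak\* limit of $\{b_k\}$ along $\mathcal U$ in $E^{**}$. Suppose there are points $(y_n,q_n)\in E\times E^*$ with*
$$y_n\to x,\qquad(1+\|q_n\|)D(y_n,q_n)\to0,\qquad\liminf_n\langle b^{**}-y_n,q_n\rangle\ge\langle b^{**}-x,a\rangle .$$
*Then $z\in A$.*

*Proof.* For $z'=(y,q)$ put
$$\Lambda(z'):=\lim_{\mathcal U}c(w_k-z')=\lim_{\mathcal U}\langle b_k^*,b_k-y\rangle-\langle b^{**}-y,q\rangle .$$
The first term on the right is continuous in $y$, so $\Lambda(z)\ge\limsup_n\Lambda(y_n,q_n)$.

Let $M:=\sup_k\|w_k\|$, and choose $z_k'\in G_k$ with $\lim_{\mathcal U}\|z_k'-z'\|=D(z')$. From $c(w_k-z_k')\ge0$ and (1),
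$$\Lambda(z')\ge-(M+\|z'\|)D(z')-\tfrac12D(z')^2 .$$
Hence $\liminf_n\Lambda(y_n,q_n)\ge0$, and so $\Lambda(z)\ge0$. Since $r(w_k-z)\to0$, we obtain $\lim_{\mathcal U}\|w_k-z\|^2=-2\Lambda(z)\le0$. ∎

## 5. Epi-limits of slopes under renorming

For $u\in E^*$ consider the equivalent norm
$$N_u(x):=\max\{\|x\|,|\langle u,x\rangle|\}.$$
By the Hahn-Banach theorem, its dual norm is
$$(N_u)_*(x^*)=\min_{t\in\mathbb R}\big(|t|+\|x^*-tu\|\big). \tag{3}$$
We write $s_f^u$ for the corresponding slope. Note that $N_0=\|\cdot\|$.

**Lemma 5.1.** *The set of $u\in E^*$ such that the slopes converge for $N_u$ is norm closed.*

*Proof.* With $\theta:=1+\|u-v\|$ we have $\theta^{-1}N_v\le N_u\le\theta N_v$. The same comparison holds for the slopes of every function. So (L) and (U) for $N_v$ show that the lower and upper epi-limits of $s_{f_k}^u$ lie between $\theta^{-2}s_f^u$ and $\theta^2s_f^u$. Let $v\to u$. ∎

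**Lemma 5.2.** *Suppose that the slopes converge for $N_u$ for every $u\in E^*$.*

(a) *If $a\in\partial f(x)$, then $ta\in A(x)$ for some $t\in[-1,1]$.*

(b) *If $a\in A(x)$, then $ta\in\partial f(x)$ for some $t\in[-1,1]$.*

(c) *If $p\in\partial f(x)$ is radially minimal, then $p\in A(x)$ or $-p\in A(x)$.*

*Proof.* Take $u=na$ with $n\in\mathbb N$. By (3), $(N_u)_*(a)\le1/n$.

(a) We have $s_f^u(x)\le1/n$. An $N_u$-recovery sequence $(x_k,x_k^*)$ and (3) give reals $t_k$ with
$$\limsup_k\big(|t_k|+\|x_k^*-nt_ka\|\big)\le1/n .$$
Then $\tau_n:=n\lim_{\mathcal U}t_k$ lies in $[-1,1]$, and $D(x,\tau_na)\le1/n$. Any cluster point of $\{\tau_n\}$ is a suitable $t$.

(b) Lemma 4.1(d) gives $s_f^u(x)\le1/n$. By (3), the compact segment $[-a,a]$ is within distance $1/n$ of the closed set $\partial f(x)$. As $n$ is arbitrary, the two sets meet.

(c) For $p=0$ use (a). If $p\ne0$, then $0\notin\partial f(x)$. By convexity and radial minimality, $tp\notin\partial f(x)$ whenever $|t|<1$. By (a) and (b) there are $t,t'\in[-1,1]$ with $tp\in A(x)$ and $t'tp\in\partial f(x)$. Hence $|t|=1$. ∎

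**Lemma 5.3.** *Let $\eta>0$ and $C:=1+2/\eta$. Suppose that the slopes converge for $\|\cdot\|$ and for every $N_u$ with $\|u\|=1+\eta$. Let $(y,q)\in G$ and $\varepsilon:=\|q\|-s_f(y)$. Then there are $\sigma\in\{-1,1\}$ and a bounded sequence $(y_k,y_k^*)\in G_k$ with $y_k\to y$ and*
$$\lim_{\mathcal U}\|y_k^*-\sigma q\|\le C\varepsilon .$$

*Proof.* If $q=0$, take a $\|\cdot\|$-recovery sequence. Otherwise put $u:=(1+\eta)q/\|q\|$, so that $s_f^u(y)\le\|q\|/(1+\eta)$, and take an $N_u$-recovery sequence $(y_k,y_k^*)$. By (3), write $y_k^*=t_ku+e_k$ with $|t_k|+\|e_k\|\to s_f^u(y)$.

Put $\tau:=(1+\eta)\lim_{\mathcal U}t_k$ and $\gamma:=\lim_{\mathcal U}\|e_k\|$. Using (L) for $\|\cdot\|$, we get
$$|\tau|+(1+\eta)\gamma\le\|q\|,\qquad\|q\|-\varepsilon\le\lim_{\mathcal U}\|y_k^*\|\le|\tau|+\gamma .$$
Thus $\eta\gamma\le\varepsilon$ and $0\le\|q\|-|\tau|\le\varepsilon+\gamma$. If $\sigma$ is chosen with $\sigma\tau=|\tau|$, then $\lim_{\mathcal U}\|y_k^*-\sigma q\|\le\varepsilon+2\gamma\le C\varepsilon$. ∎

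A norm cannot distinguish $q$ from $-q$. The next lemma removes this ambiguity for continuous limits.

**Lemma 5.4.** *Under the assumptions of Lemma 5.3, let $f$ be real-valued, continuous and not exceptional. Then $B\subset G$.*

*Proof.* For each $y$ choose $q(y)\in\partial f(y)$ of least norm. By Lemma 5.3, either $q(y)\in A(y)$ or $-q(y)\in A(y)$. Together with Lemma 4.1(d), this gives
$$0\in\partial f(y)\iff0\in A(y). \tag{4}$$
Choose $g\in\Gamma_0(E)$ with $B\subset\operatorname{gph}\partial g$. Since $\operatorname{Dom}A=E$, the function $g$ is finite, hence continuous. The set
$$W:=\{y\mid\partial f(y)\cap\partial g(y)=\emptyset\}$$
is open, by local boundedness of the subdifferentials and weak* compactness. Along any line, $f-g$ is locally Lipschitz and its derivative vanishes at almost every point outside $W$. If $W=\emptyset$, then $f-g$ is constant and we are done. We suppose $W\neq\emptyset$ and derive a contradiction.

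For $y\in W$ we have $-q(y)\in A(y)$ and $q(y)\ne0$. Fix $y_0\in W$ and put $p:=q(y_0)$. By Lemma 4.1(e), $f-p$ is constant on the open set $W$. Applying the same lemma to an arbitrary $y$ and the points of $W$, we get
$$-q(y)\in A(y)\ \Longrightarrow\ q(y)=p\qquad(y\in E). \tag{5}$$
Hence $-p\in\partial g(y)$ for all $y\in W$, and $f-g-2p$ is constant on $W$. So the derivative of $f-g$ along a line of direction $v$ equals $2\langle p,v\rangle$ in $W$, and $0$ almost everywhere outside $W$.

It follows that $f-g$ is invariant under translation by any $v\in\ker p$. Thus $f-g-2p$ is also constant on the open set $W+v$. On a segment in $W+v$ whose direction is not in $\ker p$, almost every point must therefore lie in $W$. This shows that $W+v\subset\operatorname{cl}W$. Consequently $f$ is constant on $y_0+\ker p$, and every subgradient of $f$ is a multiple of $p$.

The closed set $M:=\{y\mid p\in\partial f(y),\ -p\in A(y)\}$ contains $W$. It differs from $E$ because $f$ is not exceptional. Take $m\in M$ and $y_n\notin M$ with $y_n\to m$. By (5), $q(y_n)\in A(y_n)$. Write $q(y_n)=\tau_np$, and let $\tau$ be a cluster point of the bounded sequence $\{\tau_n\}$. Then $\tau p\in\partial f(m)\cap A(m)$.

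By convexity, $0\in\partial f(m)$ if $\tau\le0$, and $0\in A(m)$ if $\tau\ge0$. By (4), both inclusions hold. The monotonicity of $G$ and of $A$ now gives $\langle p,y-m\rangle=0$ for all $y\in W$. This is impossible, since $W$ is open and $p\ne0$. ∎

## 6. Convergence of slopes in Banach spaces, counterexamples

**Example 6.1** (Exceptional limits). Let $f=p+\iota_V$ be exceptional and let $f_k:=-p+\iota_V$. Then $\partial f_k(x)=-\partial f(x)$ for all $x$. So the slopes converge for every equivalent norm, and (SA) holds by Remark 2.4. However, $\partial f_k=\partial f_1\ne\partial f$ for all $k$. This extends [12, Example 6.1].

**Example 6.2** (The support assumption). This example is taken from [12, Example 6.2]. In $\ell_2$ let $f_k:=\iota_{[0,e_1+e_k]}$ and $f:=\iota_{\{0\}}$. For every equivalent norm, each of these functions is its own slope, and the slopes converge. As shown in [12], the subdifferentials do not. Here (SA) fails, with $x=0$, $x^*=e_1$ and $b_k=e_1+e_k$.

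**Example 6.3** (Finitely many norms). Let $N^1,\dots,N^m$ be equivalent norms, let $\dim E>m$, and fix $d\in E^*\setminus\{0\}$. The map
$$p\mapsto\big(N^i_*(p+d)-N^i_*(p-d)\big)_{i\le m}$$
is odd and continuous. By the Borsuk-Ulam theorem it vanishes at some $p\ne0$. The functions $f:=p+|d|$ and $f_k:=-p+|d|$ are continuous and nonaffine. They have the same slopes for each $N^i$, but different subdifferentials.

**Example 6.4** (Smooth limits bounded below). Let $\mathcal N$ be a family of equivalent norms. Suppose that $p_k\to p\ne0$ weak* but not in norm. Suppose also that, for some $\lambda>0$, we have $N_*(p_k)\to\lambda N_*(p)$ for all $N\in\mathcal N$. Put
$$f_k:=\frac1{2\lambda}\langle p_k,\cdot\rangle^2,\qquad f:=\frac12\langle p,\cdot\rangle^2 .$$
Whenever $x_k\to x$, we have $s_{f_k}^N(x_k)=\lambda^{-1}|\langle p_k,x_k\rangle|N_*(p_k)\to s_f^N(x)$. So the slopes converge for all $N\in\mathcal N$.

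If $G\subset\operatorname{Li}G_k$ held, then approximating $(x,p)$ with $\langle p,x\rangle=1$ would give $p_k\to\lambda p$ in norm. This forces $\lambda=1$ and contradicts our choice of $\{p_k\}$. Such a sequence exists in each of the following cases.

(i) *$\dim E=\infty$ and $\mathcal N=\{N\}$.* The Josefson-Nissenzweig theorem [8, Chapter XII] provides a weak* null sequence $\{z_k^*\}$ of unit vectors. Take $p\ne0$ and $p_k:=p+z_k^*$, and pass to a subsequence along which $N_*(p_k)$ converges. Then $\lambda\ge1$. In $\ell_2$ with its usual norm, $\lambda>1$ and $f_k$ epi-converges to $f/\lambda$.

(ii) *$E$ is separable, $E^*$ is not, and $\mathcal N$ is countable.* For some $\varepsilon>0$, the dual unit sphere contains an uncountable $\varepsilon$-separated set $S$. Give $S$ the weakest topology that is finer than the weak* topology and makes every $N_*$, $N\in\mathcal N$, continuous. This topology is separable and metrizable. So some $p\in S$ is the limit of a sequence in $S\setminus\{p\}$, and we may take $\lambda=1$.

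Weak* convergent functionals with convergent norms are used in a similar way for Wijsman convergence in [4, Proposition 2.3].

## 7. Convergence of subdifferentials and slopes

We begin with the case of a single norm.

**Theorem 7.1.** *Let $E$ be any Banach space, and let $f_k,f\in\Gamma_0(E)$ with $f$ bounded below. The following are equivalent:*

(a) *$\partial f_k\xrightarrow{P.K.}\partial f$;*

(b) *$\partial f_k\xrightarrow{b\mu}\partial f$ and (ACA) holds;*

(c) *the slopes converge for $\|\cdot\|$ and (ACA) holds.*

*Proof.* Assume (a). Given $z$ and $\varepsilon$, choose $w\in G$ with $r(w-z)\le\varepsilon$, and then $w_k\in G_k$ with $w_k\to w$. This proves (ACA). Proposition 2.2 gives the rest of (b) and (c).

Now assume (ACA) and fix $\mathcal U$. Then $B\ne\emptyset$, so $B\subset\operatorname{gph}\partial g$ for some $g\in\Gamma_0(E)$. Let $z\in\operatorname{gph}\partial g$ and $\varepsilon>0$, and let $\{w_k\}$ be given by (ACA). This sequence has a norm $\times$ weak* limit $w\in B$ along $\mathcal U$, and $\lim_{\mathcal U}c(w_k-z)=c(w-z)\ge0$. Hence $D(z)^2\le\varepsilon$. As $\varepsilon$ is arbitrary,
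$$A=B=\operatorname{gph}\partial g .$$

Under (b) we have $G\subset B=A$.

Under (c), Lemma 4.1(d) gives $s_f\le s_g$. Conversely, a recovery sequence at $x\in\operatorname{Dom}\partial f$ has a limit $(x,x^*)\in B$ along $\mathcal U$ with $\|x^*\|\le s_f(x)$. So $s_g\le s_f$, and Theorem 2.3 yields $G=A$.

In both cases (a) follows from Lemma 4.1(b) and Proposition 2.2. ∎

**Remark 7.2.** Under (CTA), each of the three convergences implies (ACA), by Lemma 4.1(c). Hence [12, Theorem 7.7] holds in every Banach space.

The improvement is strict in every nonreflexive space, where (CTA) fails even for $f_k\equiv0$. Indeed, James's theorem gives a unit functional $a$ that does not attain its norm. If $\|b_k\|=1$ and $\langle a,b_k\rangle\to1$, then $r\big((b_k,0)-(0,a)\big)\to0$, but $\{b_k\}$ has no convergent subsequence.

We come to the main result.

**Theorem 7.3.** *Let $E$ be any Banach space, let $f_k,f\in\Gamma_0(E)$ with $f$ not exceptional, and let $U$ be a norm dense subset of $E^*$. The following are equivalent:*

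(a) *$\partial f_k\xrightarrow{P.K.}\partial f$;*

(b) *the slopes converge for every equivalent norm, and (SA) holds;*

(c) *the slopes converge for $N_u$ for every $u\in U$, and (SA) holds.*

*If $\operatorname{dom}f$ is dense, (SA) may be omitted from (b) and (c).*

*Proof.* (a)⇒(b). By Proposition 2.2, only (SA) needs a proof. Let $x$, $x^*$ and $\{b_k\}$ be as in (SA), and let $a\in\partial f(x)$. For large $k$ choose $b_k^*\in\partial f_k(b_k)$ with norms bounded by some $M$. For each $t>0$, the point $(x,a+tx^*)$ lies in $G\subset\operatorname{Li}G_k$. Monotonicity then gives $\liminf_k\langle b_k^*-a-tx^*,b_k-x\rangle\ge0$. Hence
$$t\limsup_k\langle x^*,b_k-x\rangle\le(M+\|a\|)\sup_k\|b_k-x\| .$$
Letting $t\to+\infty$ proves (SA).

The implication (b)⇒(c) is trivial, and the last assertion follows from Remark 2.4.

(c)⇒(a). By Lemma 5.1, the slopes converge for every $N_u$, so Lemma 5.2 applies. Fix $\mathcal U$. By Lemma 4.1(b) and Proposition 2.2, it suffices to show that $G\subset A$.

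*Step 1. Every radially minimal $p\in\partial f(x)$ belongs to $A(x)$.*

Suppose first that $f$ has a minimizer $m$. Then $(m,0)\in A$ by Lemma 5.2(a). If $-p\in A(x)$, the monotonicity of $A$ gives $\langle p,m-x\rangle\ge0$. Hence $f(m)\ge f(x)$, so $0\in\partial f(x)$, and $p=0$ by radial minimality. The claim now follows from Lemma 5.2(c).

Suppose next that $f$ has no minimizer. By Lemma 5.2(b), $0\notin A(x)$ for all $x$. Consider the sets
$$F_\pm:=\{(x,a)\in G\mid\pm ta\in A(x)\text{ for some }t\in[0,1]\}.$$
They are closed, and they cover $G$ by Lemma 5.2(a). They are disjoint, because each $A(x)$ is convex and omits $0$. By Lemma 3.2, one of them is empty. If $F_-=\emptyset$, the claim follows from Lemma 5.2(c).

It remains to exclude the case $F_+=\emptyset$. In this case $-p\in A(x)$ for every radially minimal $p\in\partial f(x)$. By Lemma 4.1(e), every such pair $(x,p)$ satisfies
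$$f(y)-f(x)=\langle p,y-x\rangle\qquad\text{for all }y\in\operatorname{Dom}\partial f. \tag{6}$$

Let $(x,a)\in G$ and let $p=ta$ be radially minimal, with $t\in(0,1]$. By (6), $\langle a,y-x\rangle\le t\langle a,y-x\rangle$ for all $y\in\operatorname{Dom}\partial f$. If $t<1$, then $a$ is normal to $\operatorname{dom}f$ at $x$, since $\operatorname{Dom}\partial f$ is dense in $\operatorname{dom}f$. Let $b^{**}$ be associated with the point $(x,0)$ as in Lemma 4.2. By (SA), $\langle b^{**}-x,-p\rangle\ge0$. That lemma, with the constant sequence $(x,-p)$, gives $0\in A(x)$, a contradiction.

So $t=1$, and (6) holds for all $(x,p)\in G$. Fix $(x_0,p_0)\in G$, and let $V$ be the closed affine hull of $\operatorname{Dom}\partial f$. By (6), $p-p_0$ is constant on $V$ for every $(x,p)\in G$. This means that $G\subset\operatorname{gph}\partial(p_0+\iota_V)$. By Rockafellar's theorems, $f$ equals $p_0+\iota_V$ plus a constant. As $f$ has no minimizer, it is exceptional, contrary to our hypothesis.

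*Step 2. $G\subset A$.*

Let $(x,a)\in G$, take the associated $b^{**}$ of Lemma 4.2, and put $\beta:=\langle b^{**}-x,a\rangle$.

Suppose $\beta\le0$, and let $ta$ be radially minimal with $t\in[0,1]$. Then $(x,ta)\in A$ by Step 1, and $t\beta\ge\beta$. Lemma 4.2 gives $(x,a)\in A$.

Suppose $\beta>0$. By (SA), $a$ is not normal to $\operatorname{dom}f$ at $x$. Lemma 3.3 and Step 1 provide $(y_n,q_n)\in A$ and $\tau_n\ge1$ with $y_n\to x$ and $\|q_n-\tau_na\|\to0$. Since $\langle b^{**}-y_n,a\rangle\to\beta>0$, we have
$$\liminf_n\langle b^{**}-y_n,q_n\rangle=\liminf_n\tau_n\langle b^{**}-y_n,a\rangle\ge\beta .$$
Again Lemma 4.2 gives $(x,a)\in A$. ∎

By Example 6.1, the theorem fails for every exceptional $f$. By Example 6.2, (SA) cannot be omitted in general.

For continuous limits, small perturbations of the norm are enough. Note that $\|\cdot\|\le N_u\le(1+\eta)\|\cdot\|$ when $\|u\|=1+\eta$.

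**Theorem 7.4.** *Let $E$ be any Banach space and let $f_k\in\Gamma_0(E)$. Let $f:E\to\mathbb R$ be continuous and convex, but not a nonconstant affine function. Let $\eta>0$, and let $U$ be a dense subset of $\{u\in E^*\mid\|u\|=1+\eta\}$. Then $\partial f_k\xrightarrow{P.K.}\partial f$ if and only if the slopes converge for $\|\cdot\|$ and for every $N_u$ with $u\in U$.*

*Proof.* Necessity is Proposition 2.2. For sufficiency, fix $\mathcal U$. By Lemma 5.1, Lemmas 5.3 and 5.4 apply. We claim that
$$D(y,q)\le(2C+2)\big(\|q\|-s_f(y)\big)\qquad\text{for all }(y,q)\in G. \tag{7}$$
Take $\varepsilon$, $\sigma$ and $(y_k,y_k^*)$ from Lemma 5.3. If $\sigma=1$, the claim is clear. If $\sigma=-1$, let $q'$ be the weak* limit of $\{y_k^*\}$ along $\mathcal U$. Then $\|q+q'\|\le C\varepsilon$, and $q'\in B(y)\subset\partial f(y)$ by Lemma 5.4. Hence $s_f(y)\le\|(q+q')/2\|\le C\varepsilon/2$, and so $\|q\|\le(C/2+1)\varepsilon$. Therefore $D(y,q)\le C\varepsilon+2\|q\|\le(2C+2)\varepsilon$, which proves (7).

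Let $(x,a)\in G$, with $b^{**}$ as in Lemma 4.2. Proposition 3.4, applied with $v^{**}=b^{**}-x$, gives $(y_n,q_n)\in G$ such that
$$y_n\to x,\qquad\|q_n\|-s_f(y_n)\to0,\qquad\liminf_n\langle b^{**}-x,q_n\rangle\ge\langle b^{**}-x,a\rangle .$$
The sequence $\{q_n\}$ is bounded, since $\partial f$ is locally bounded. By (7) and Lemma 4.2, $(x,a)\in A$. We conclude with Lemma 4.1(b) and Proposition 2.2. ∎

The dual norm has the *$w^*$-Kadec-Klee property* if $x_k^*\to x^*$ weak* and $\|x_k^*\|\to\|x^*\|$ together imply $\|x_k^*-x^*\|\to0$. This holds for the usual norms of Hilbert spaces and of $L^p$, $1<p<\infty$. Every space with separable dual can be renormed to have this property [7, Chapter II].

**Theorem 7.5.** *Let $E$ be a separable Banach space whose dual norm has the $w^*$-Kadec-Klee property. Let $K:\ell_2\to E$ be any compact linear operator with dense range, and let $N$ be the equivalent norm whose dual norm is given by*
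$$N_*(x^*)^2=\|x^*\|^2+\|K^*x^*\|^2 .$$
*Let $f_k\in\Gamma_0(E)$, and let $f:E\to\mathbb R$ be convex, Fréchet differentiable and bounded below. Then $\partial f_k\xrightarrow{P.K.}\partial f$ if and only if the slopes converge for the two norms $\|\cdot\|$ and $N$.*

*Proof.* Put $\rho(x^*):=\|K^*x^*\|$. This function is weak* lsc, so $N_*$ is indeed a dual norm. Since $K$ is compact, $\rho$ is weak* continuous on bounded sets. Necessity is Proposition 2.2.

For sufficiency, fix $\mathcal U$. For each $x$ choose an $N$-recovery sequence $(x_k,x_k^*)$, and let $q(x)\in B(x)$ be the weak* limit of $\{x_k^*\}$ along $\mathcal U$. Choose $g\in\Gamma_0(E)$ with $B\subset\operatorname{gph}\partial g$. Then $g$ is finite, hence continuous. The function $h(x):=s_f^N(x)=N_*(\nabla f(x))$ is continuous, because the Fréchet derivative of a convex function is norm continuous.

*Step 1. The map $K^*q$ is continuous.* Fix $x$. Let $(x_k,x_k^*)$ and $(y_k,y_k^*)$ be the chosen sequences at $x$ and at another point $y$. Then
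$$\limsup_k\langle x_k^*-y_k^*,x_k-y_k\rangle\le\pi(y):=(h(x)+h(y))\|x-y\| .$$
By Lemma 3.1, there are points of $G_k$ whose distance to $\frac12(x_k+y_k,x_k^*+y_k^*)$ has upper limit at most $\sqrt{\pi(y)}$. Moreover, $\pi(y)\to0$ as $y\to x$. Applying (L) for $N$ at $x$ to these points gives
$$\liminf_{y\to x}\ \lim_{\mathcal U}N_*\big(\tfrac12(x_k^*+y_k^*)\big)\ge h(x).$$
The parallelogram law for $\rho$ and the convexity of $\|\cdot\|^2$ give
$$\tfrac14\rho(x_k^*-y_k^*)^2\le\tfrac12N_*(x_k^*)^2+\tfrac12N_*(y_k^*)^2-N_*\big(\tfrac12(x_k^*+y_k^*)\big)^2 .$$
Take the limit along $\mathcal U$ and then let $y\to x$. We obtain $\rho(q(x)-q(y))\to0$.

*Step 2. The function $g-f$ is constant.* By Step 1, $t\mapsto K^*q(Kt)$ is a continuous selection of $\partial(g\circ K)$. Hence $g\circ K$ is differentiable on $\ell_2$ [13, Proposition 2.8]. For $x=Kt$, every $a\in\partial g(x)$ therefore satisfies $K^*a=K^*q(x)$, and $s_{g\circ K}(t)=\rho(q(x))$.

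Let $(\tilde x_k,\tilde x_k^*)$ be a $\|\cdot\|$-recovery sequence at such a point $x$. The weak* limit of $\{\tilde x_k^*\}$ along $\mathcal U$ lies in $\partial g(x)$. Using (L) first for $N$ and then for $\|\cdot\|$, we get
$$h(x)^2\le\lim_{\mathcal U}N_*(\tilde x_k^*)^2=\|\nabla f(x)\|^2+\rho(q(x))^2\le\lim_{\mathcal U}N_*(x_k^*)^2=h(x)^2 .$$
Hence $\rho(q(x))=\rho(\nabla f(x))$, that is, $s_{g\circ K}=s_{f\circ K}$ on $\ell_2$. By Theorem 2.3, $g-f$ is constant on the range of $K$. By density and continuity, it is constant on $E$.

*Step 3. Conclusion.* We have shown that $B\subset G$ for every $\mathcal U$. Let $(\tilde x_k,\tilde x_k^*)$ be a $\|\cdot\|$-recovery sequence at an arbitrary $x\in E$. Then $\{\tilde x_k^*\}$ converges weak* to $\nabla f(x)$ along every free ultrafilter, hence in the ordinary sense. Also $\|\tilde x_k^*\|\to\|\nabla f(x)\|$. By the $w^*$-Kadec-Klee property, $\tilde x_k^*\to\nabla f(x)$ in norm. So $G\subset\operatorname{Li}G_k$, and Proposition 2.2 applies. ∎

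Let $\mathcal C\subset\Gamma_0(E)$. We call a family $\mathcal N$ of equivalent norms *sufficient for $\mathcal C$* if the following holds for all $f\in\mathcal C$ and all sequences $\{f_k\}$ in $\Gamma_0(E)$ satisfying (SA): convergence of the slopes for every $N\in\mathcal N$ implies $\partial f_k\xrightarrow{P.K.}\partial f$.

Let $\mathcal C_0$ be the class of all nonexceptional functions. Let $\mathcal C_1\subset\mathcal C_0$ be the class of Fréchet differentiable convex functions on $E$ that are bounded below.

**Corollary 7.6.** *Let $E$ be an infinite-dimensional separable Banach space. No finite family is sufficient for $\mathcal C_0$, and no single norm is sufficient for $\mathcal C_1$. Moreover, the following are equivalent:*

(a) *$E^*$ is separable;*

(b) *some countable family is sufficient for $\mathcal C_0$;*

(c) *some pair of norms is sufficient for $\mathcal C_1$;*

(d) *some countable family is sufficient for $\mathcal C_1$.*

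*Proof.* The first two assertions follow from Examples 6.3 and 6.4(i). Theorem 7.3 with a countable set $U$ gives (a)⇒(b). Theorem 7.5, after renorming, gives (a)⇒(c). Each of (b) and (c) implies (d), and (d)⇒(a) is Example 6.4(ii). ∎

**Remark 7.7.** We do not know whether Theorem 7.4 extends, under (SA), to limits that are not continuous. Nor do we know whether finitely many norms can serve all nonsmooth limits bounded below on an infinite-dimensional space.
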